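# Sharp Accuracy and Privacy Limits of Collaborative Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative data analysis, each user sends an analyst the labels and a $k$-dimensional representation of $n$ private samples. Imakura et al. gave conditions under which this matches a centralized analysis with dimensionality reduction. This paper determines how far any analyst can go beyond that benchmark, for Gaussian data whose label depends on an unknown direction through a link of Hermite rank $\ell$.

In the accuracy analysis, users apply local PCA and the direction lies in the $d$ discarded dimensions. Under a spectral gap, we prove that order $dn^{\ell-1}/k^\ell$ users are necessary and sufficient. Thus $n$ shared samples are worth $n(k/n)^\ell$ raw samples, which decreases with $n$ when $\ell\ge2$. In the privacy analysis, we find the optimal trade-off with $\varepsilon$-DR privacy over all Gram-based linear reductions of high-dimensional isotropic data. Supervised reductions gain exactly one order of $\ell$.

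## 1 Introduction

### 1.1 Background

Collaborative data analysis lets several institutions train a model in one round of communication. Each reduces its own data, typically by PCA, and the analyst relates the reduced datasets through a common anchor dataset.

Imakura, Bogdanova, Yamazoe, Omote and Sakurai [1] proved that, when the users' maps have the same range, the method equals a centralized analysis in that range. They treated differences between the ranges as errors. They also observed experimentally that $\varepsilon$-DR privacy, a lower bound on reconstruction error, costs little accuracy.

Their benchmark has already discarded most directions. It leaves open whether a better analyst could learn a label that depends on those directions, and how much accuracy any private reduction must lose.

### 1.2 Main purposes and contributions

We answer both questions up to constant factors for Gaussian single-index data. The contributions are the following.

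- With local PCA and fewer than order $dn^{\ell-1}/k^\ell$ users, every analyst is close to random guessing, even one who knows all the secret maps (Theorem 1).
- An explicit estimator attains this bound from the same messages (Theorem 2). It succeeds in settings where the benchmark of [1] is close to random guessing for every number of users.
- Under $\varepsilon$-DR privacy in dimension $m$, the best Gram-based reduction needs order $m/(k(1-\varepsilon^2)^{\ell-1})$ users if it is unsupervised, and $m/(k(1-\varepsilon^2)^{\ell-2})$ if it may use labels (Theorems 3 and 4).

### 1.3 Related Work

Later work improved the alignment step through generalized eigenvalue problems [2], orthogonal Procrustes problems [3] and kernels [4]. Trade-offs against specific attacks were evaluated in [4, 5]. We know of no earlier lower bound for this protocol that covers every analyst. Distributed PCA [6] estimates the leading eigenspace, whereas our target lies in its complement.

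With raw samples, a Gaussian single-index model is learnable from $O(d)$ samples for every $\ell$, and $\ell$ governs the sample size of efficient algorithms [7]. Here $\ell$ governs the information itself. Linear regression from independently mixed records was studied in [8].

For a projection independent of the data, Mehler's formula suggests the factor $(k/n)^\ell$. The difficulty is that PCA depends on the very coordinates it hides, and its output is exact. We handle this by conditioning on a line of datasets with the same truncated SVD. We also use the standard representation of a noisy channel by erasures. The privacy analysis uses Fathi's higher-order Stein kernels [9], which quantify the known acceleration of the entropic central limit theorem under matching moments [10].

## 2 Collaborative data analysis

### 2.1 Distributed data analysis

Each of $c$ users has $n$ independent samples from $N(0,\Sigma)$ on $\mathbb R^m$, with $\Sigma\succ0$. Put $d=m-k$. After a rotation and a common rescaling, a sample is
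$$x=(\Lambda^{1/2}z,\ D^{1/2}g),\qquad (z,g)\sim N(0,I_{k+d}),$$
where $\|D\|=1$, $\Lambda\succeq\lambda I$ and $\lambda=\lambda_k(\Sigma)/\lambda_{k+1}(\Sigma)$.

The label $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid x]=\eta(w^{\rm T}g)$ for an unknown unit vector $w\in\mathbb R^d$. The link is any measurable function with $\|\eta\|_\infty<1$ and Hermite expansion
$$\eta=\sum_{r\ge\ell}a_r{\rm He}_r,\qquad a:=a_\ell\ne0,\quad \ell\ge1 .$$
Here ${\rm He}_r$ are the monic Hermite polynomials for the standard normal density $\varphi$. Flipping the labels if necessary, we take $a>0$. A noisy halfspace through the origin has $\ell=1$, and a noisy symmetric slab of probability $1/2$ has $\ell=2$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_p$ for the Euclidean, operator and $L^p$ norms. Constants $C$ depend only on the link and on $p$. Constants $C_*$ may also depend on a fixed tolerance $\zeta\in(0,1)$. Standard concentration and empirical-process tools are used as in [11].

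### 2.2 Outline of the protocol

User $i$ chooses $F_i\in\mathbb R^{m\times k}$ and sends $X_iF_i$, $X^{\rm anc}F_i$ and the labels. The anchor $X^{\rm anc}$ has full column rank and is independent of the private data. We let the analyst know $\Sigma$, $\eta$ and the anchor, and hence every $F_i$. This includes the collusion scenario of [1].

The analyst *fails* if the expected test accuracy, averaged over uniform $w$, is at most $1/2+\zeta$. The analyst *succeeds* if, for every $w$, it outputs a unit vector $\hat w$ with $\mathbb E(\hat w^{\rm T}w)^\ell\ge1-\zeta$.

The map $v\mapsto\eta_v:=\eta(v^{\rm T}g)$ is continuous in $L^2$, uniformly in $d$. So for small $\zeta$, success gives nearly Bayes accuracy if $\ell$ is odd or $\eta$ is even. In the remaining case it gives $w$ up to sign, and the even part of $\eta$ yields accuracy bounded away from $1/2$.

Let $\mathbb P_w$ be the law of one user's message, and $\mathbb P_0$ its law when the labels are independent fair signs. Both lower bounds use the following Fano argument.

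**Lemma 1.** *Suppose that ${\rm KL}(\mathbb P_w\|\mathbb P_0)\le I$ for all $w$ and all users. If $d\ge C_*$ and $cI\le d/C_*$, every analyst fails.*

*Proof.* A classifier $f$ has accuracy $(1+\langle f,\eta_w\rangle)/2$, and $|\langle\eta_v,\eta_w\rangle|\le|v^{\rm T}w|$. Let $\mathcal A_f=\{w:\langle f,\eta_w\rangle\ge\zeta\}$.

Suppose that $N$ points of $\mathcal A_f$ have pairwise inner products at most $\zeta^2/2$ in absolute value. Cauchy–Schwarz gives $N^2\zeta^2\le N+N^2\zeta^2/2$, so $N\le2/\zeta^2$. Covering $\mathcal A_f$ by caps around a maximal such family and its negatives bounds its measure by $p_0=4\zeta^{-2}e^{-d\zeta^4/8}$.

Under $\mathbb P_0$, the output $f$ is independent of $w$. Data processing therefore bounds the true probability of $w\in\mathcal A_f$ by $(cI+\log2)/\log(1/p_0)\le\zeta$. ∎

## 3 Accuracy analysis

In this section users apply PCA. Let $T=USV^{\rm T}$ be the rank-$k$ truncated SVD of a user's data $X$, with singular values $s_1>\dots>s_k$. Signs are fixed by a convention on $V$. The map $F$ is $V$ times an independent invertible matrix, so the message is equivalent to $(T,y)$.

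We assume that
$$\rho=k/n\qquad\text{and}\qquad\delta=(1+d/n)/\lambda$$
are below a sufficiently small constant. No other relation between $n$, $k$ and $d$ is needed.

### 3.1 Theoretical evaluation of one message

Write $X=[Z\Lambda^{1/2},WD^{1/2}]$, and put $t=Ww$, $R=X-T$ and $P=UU^{\rm T}$. Let $U_0$ be an orthonormal basis of the range of $Z$, chosen as a function of $Z$. Put $\Pi=U_0U_0^{\rm T}$ and $G=U_0^{\rm T}W$.

Let $\Omega$ be the event that the singular values of $Z$ lie in $[\sqrt n/2,2\sqrt n]$, that $\|W\|\le2\sqrt{n+d}$, and that $|t|\le2\sqrt n$. It fails with probability at most $Ce^{-n/C}$.

**Lemma 2.** *There is a random matrix $H$ with $\|H\|\le16\delta$ such that $G$ is standard Gaussian and independent of $(Z,H)$, and the following hold on $\Omega$:*
$$s_k\ge\sqrt{n\lambda}/2,\qquad \|R\|\le s_k/2,\qquad\|P-\Pi\|\le16\delta,$$
$$|(P-\Pi)Wv|\le16\delta|Gv|+\sum_{r\ge1}|GH^rv|\quad\text{for all }v.\tag{1}$$

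*Proof.* Since $XX^{\rm T}=Z\Lambda Z^{\rm T}+WDW^{\rm T}$, we have $s_k\ge\sqrt{n\lambda}/2$ and $\|R\|\le\|W\|\le4\sqrt\delta\,s_k$. The eigenvector equation gives
$$(I-\Pi)U=(I-\Pi)WDW^{\rm T}US^{-2},$$
so $\|P-\Pi\|\le16\delta$.

Let $H=4DW^{\rm T}(I-\Pi)W/(n\lambda)$, replaced by zero if its norm exceeds $16\delta$. It depends only on $Z$ and $(I-\Pi)W$, and no replacement occurs on $\Omega$. There,
$$U^{\rm T}W=U^{\rm T}U_0G+(n\lambda S^{-2}/4)\,(U^{\rm T}W)\,H .$$
Iterate this identity, using $\|n\lambda S^{-2}/4\|\le1$, and multiply by $U$. The first term $PU_0G$ differs from $\Pi W$ by $(P-\Pi)U_0G$. This proves (1). ∎

In particular, for fixed $|v|\le1$,
$$\big\|1_\Omega|PWv|\big\|_p\le C\sqrt k,\qquad \big\|1_\Omega|(P-\Pi)Wv|\big\|_p\le C\delta\sqrt k.\tag{2}$$

The law of $X$ and the event $\Omega$ are invariant under $X\mapsto OX$ for orthogonal $O$. Call a vector $v(X)$ *equivariant* if $v(OX)=Ov(X)$. Given $X^{\rm T}X$, such a vector is uniform on a sphere. Given also $U$, the vector $(I-P)v$ is uniform on a sphere in $\ker P$. Hence
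$$\|1_\Omega v_1\|_p\le\frac C{\sqrt n}\big\|1_\Omega|v|\big\|_p,\qquad
\|1_\Omega\,\xi^{\rm T}(I-P)v\|_p\le\frac C{\sqrt n}\big\|1_\Omega|(I-P)\xi|\,|v|\big\|_p\tag{3}$$
whenever $\xi$ depends only on $U$ and independent randomness.

Put $h=P_{11}$, $\mu=(Pt)_1$ and
$$Q(\mu,h)=h^{\ell/2}\,{\rm He}_\ell(\mu/\sqrt h).$$
For fixed $w$ these are functions of $T=PX$. Since $U$ is Haar distributed, $\|\sqrt h\|_p\le C\sqrt\rho$. By (2) and (3), $\|1_\Omega\mu\|_p\le C\sqrt\rho$. Off $\Omega$ we use $|Q|\le C(1+|t|)^\ell$, and obtain $\|Q\|_p\le C\rho^{\ell/2}$.

The next lemma is the main estimate. It gives both the lower and the upper bound.

**Lemma 3.** *Let the labels have link $\kappa\eta$, where $0<\kappa\le1$, and put $\omega=(\kappa+\delta+\rho^{1/4})^{1/2}$. Then*
$$\big\|\,\mathbb E[y_1\mid T,y_2,\dots,y_n]-\kappa aQ(\mu,h)\,\big\|_2\le C\kappa\omega\rho^{\ell/2}.$$

*Proof.* **Step 1: erasures.** Generate $y_j$, for $j\ge2$, as follows. With probability $\kappa\|\eta\|_\infty$, draw it with mean $\eta(t_j)/\|\eta\|_\infty$. Otherwise draw a fair sign and put $j$ in a set $J$. Then $J$ is independent of $X$.

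Let $u_j=U^{\rm T}e_j$ and $\Gamma=\sum_{j\in J}u_ju_j^{\rm T}$. The event
$$\Omega'=\{\|\Gamma-(1-\kappa\|\eta\|_\infty)I\|\le C\rho^{1/4}\}$$
fails with probability at most $Ce^{-\sqrt n/C}$. To see this, represent $U$ as $N(N^{\rm T}N)^{-1/2}$ with $N$ Gaussian. Then apply Hoeffding's inequality to $|J|$, and the Gaussian singular value bounds with deviation $\sqrt n\rho^{1/4}$ to $N$ and to its rows in $J$. On $\Omega'$ we have $\Gamma^{-1}\preceq(1+C\omega^2)I$.

**Step 2: a line with constant message.** On $\Omega'$, set $\gamma_j=u_j^{\rm T}\Gamma^{-1}u_1$ for $j\in J$, and $\gamma_j=0$ otherwise. Put $\alpha=e_1-\gamma$. Then
$$U^{\rm T}\alpha=0,\qquad|\alpha|\le C,\qquad|(I-P)\gamma|^2=|\gamma|^2-h\le C\omega^2h.\tag{4}$$
The matrix $U^{\rm T}Z$ is almost surely invertible. Define
$$\beta=\Lambda^{-1}(U^{\rm T}Z)^{-1}U^{\rm T}WDw,\qquad b=(-\Lambda^{1/2}\beta,\ D^{1/2}w).$$
Then $U^{\rm T}Xb=0$, so $V^{\rm T}b=0$. Both $\alpha$ and $b$ are functions of $(T,J)$.

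The matrix $X+\theta\alpha b^{\rm T}$ has truncation $T$ for $\theta$ in the interval
$$\mathcal I=\{\theta:\|R+\theta\alpha b^{\rm T}\|<s_k\}.$$
Along this line, $(Z,W)$ becomes $(Z-\theta\alpha\beta^{\rm T},\,W+\theta\alpha w^{\rm T})$. Thus $t_1$ becomes $t_1+\theta$, and $t_j$ is unchanged for $j\notin J\cup\{1\}$.

Let $\mathcal G$ reveal $T$, $J$ and this line on $\Omega'$, and reveal $X$ and $J$ otherwise. Given $\mathcal G$, the labels $y_2,\dots,y_n$ are independent of $X$. By Jensen's inequality it suffices to prove
$$\|\mathbb E[\eta(t_1)\mid\mathcal G]-aQ\|_2\le C\omega\rho^{\ell/2}.\tag{5}$$

**Step 3: the density on the line.** In SVD coordinates, Lebesgue measure on $n\times m$ matrices has Jacobian $\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{|n-m|}$. Divide by the same formula for $(n-k)\times(m-k)$ matrices. Given $T$, the residual then has density on $\{R:U^{\rm T}R=0,\ RV=0\}$ proportional to the Gaussian density at $T+R$ times
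$$1_{\|R\|<s_k}\prod_{r\le k}\det(s_r^2I-RR^{\rm T}).$$

Apply the rank-two determinant formula to $\begin{pmatrix}s_rI&R\\R^{\rm T}&s_rI\end{pmatrix}$. Moving along the line multiplies the $r$-th determinant by $(1-\theta p_r)^2-\theta^2q_r^2$, where
$$p_r=\alpha^{\rm T}(s_r^2I-RR^{\rm T})^{-1}Rb,$$
$$q_r^2=s_r^2\,\alpha^{\rm T}(s_r^2I-RR^{\rm T})^{-1}\alpha\cdot b^{\rm T}(s_r^2I-R^{\rm T}R)^{-1}b .$$
Let $\nu_1,\dots,\nu_{2k}$ list the numbers $p_r\pm q_r$, and put
$$A=\gamma^{\rm T}t+\alpha^{\rm T}Z\beta,\qquad B=|\gamma|^2+|\alpha|^2|\beta|^2,\qquad
\Psi(\theta)=e^{A\theta-B\theta^2/2}\prod_i(1-\nu_i\theta).$$
Expanding the Gaussian density along the line gives the exact formula
$$\mathbb E[\eta(t_1)\mid\mathcal G]=\frac{\int\eta(\tau)\,(1_{\mathcal I}\Psi)(\tau-t_1)\,\varphi(\tau)\,d\tau}{\int(1_{\mathcal I}\Psi)(\tau-t_1)\,\varphi(\tau)\,d\tau}.\tag{6}$$

**Step 4: expansion.** Define
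$$\Delta=|A-\mu|+|B-h|^{1/2}+\Big|\sum\nu_i\Big|+\Big(\sum\nu_i^2\Big)^{1/2},$$
and put $\sigma=\Delta+|\mu|+\sqrt h$ and $\bar\sigma=\sigma(1+|t_1|)$.

Write $\Psi(\theta)=e^{\mu\theta-h\theta^2/2}\Psi_1(\theta)$. For complex $z$ we have $|1-z|\le e^{-{\rm Re}\,z+|z|^2/2}$. Hence, for complex $\theta$,
$$|\Psi_1(\theta)|\le e^{\Delta|\theta|+\Delta^2|\theta|^2/2},\qquad|\Psi(\theta)|\le e^{\sigma|\theta|+\sigma^2|\theta|^2/2}.$$
The $\ell$-th derivative of $e^{\mu\theta-h\theta^2/2}$ at zero is $Q$, and $\Psi_1(0)=1$. Cauchy's estimates and Leibniz's rule give
$$|\Psi^{(\ell)}(0)-Q|\le C\Delta\sigma^{\ell-1}.$$

The endpoints of $\mathcal I$ are zeros of $\Psi$, so $\mathcal I\supset(-1/\sigma,1/\sigma)$. Let $\Psi_{\le\ell}$ be the Taylor polynomial of degree $\ell$. Treating $|\theta|<1/\sigma$ and $|\theta|\ge1/\sigma$ separately, we get for real $\theta$
$$|(1_{\mathcal I}\Psi)(\theta)-\Psi_{\le\ell}(\theta)|\le C|\sigma\theta|^{\ell+1}e^{\sigma^2\theta^2}.$$

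Now $\sigma|\tau-t_1|\le\bar\sigma(1+|\tau|)$, and $\eta$ is orthogonal to polynomials of degree below $\ell$. So if $\bar\sigma$ is below a small constant, the numerator of (6) is $a\Psi^{(\ell)}(0)+O(\bar\sigma^{\ell+1})$ and the denominator is $1+O(\bar\sigma)$. Therefore
$$|\mathbb E[\eta(t_1)\mid\mathcal G]-aQ|\le C(\Delta\sigma^{\ell-1}+\bar\sigma^{\ell+1}).\tag{7}$$
For larger $\bar\sigma$, (7) follows from $|\eta|\le1$ and $|Q|\le C\sigma^\ell$.

**Step 5: moments.** All norms here are restricted to $\Omega\cap\Omega'$. Lemma 2 gives $\|(U^{\rm T}Z)^{-1}\|\le4/\sqrt n$. Hence $|b|\le C$, and $\||\beta|\|_p\le C\sqrt\rho/\lambda\le C\delta\sqrt\rho$ by (2). We bound the four terms of $\Delta$.

- We have $A-\mu=\gamma^{\rm T}(I-P)t+\alpha^{\rm T}(I-P)Z\beta$. Both $t$ and $Z\beta$ are equivariant, so (3) and (4) give $\|A-\mu\|_p\le C\omega\sqrt\rho$.
- By (4), $0\le B-h\le C\omega^2h+C|\beta|^2$.
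- We have $\sum\nu_i=2\alpha^{\rm T}(I-P)v$ with $v=\sum_r(s_r^2I-RR^{\rm T})^{-1}Rb$. This vector is equivariant and $|v|\le Ck/\sqrt n$, so $\|\sum\nu_i\|_p\le C\rho$.
- Each $|\nu_i|\le C/s_k$, so $\sum\nu_i^2\le C\delta\rho$.

Thus $\|\Delta\|_p\le C\omega\sqrt\rho$ and $\|\bar\sigma\|_p\le C\sqrt\rho$. Hölder's inequality in (7) proves (5) on $\Omega\cap\Omega'$. The complement contributes at most $Cn^{\ell/2}e^{-\sqrt n/C}\le C\rho^{(\ell+1)/2}$, since $\rho\ge1/n$. ∎

### 3.2 Lower bound for every analyst

Summing this estimate over a user's labels yields the first theorem.

**Theorem 1.** *Let $\rho,\delta\le1/C_*$ and $d\ge C_*$. Then ${\rm KL}(\mathbb P_w\|\mathbb P_0)\le Cn(k/n)^\ell$, and every analyst fails when*
$$c\le\frac{d\,n^{\ell-1}}{C_*\,k^\ell}.$$

*Proof.* The law of $T$ is the same under $\mathbb P_w$ and $\mathbb P_0$. A sign with mean $u$ has divergence at most $u^2$ from a fair sign. The chain rule, Jensen's inequality and exchangeability give
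$${\rm KL}(\mathbb P_w\|\mathbb P_0)\le\sum_j\|\mathbb E[y_j\mid T,y_1,\dots,y_{j-1}]\|_2^2\le n\,\|\mathbb E[y_1\mid T,y_2,\dots,y_n]\|_2^2 .$$
Lemma 3 with $\kappa=1$ bounds this by $Cn\rho^\ell$. Now apply Lemma 1. ∎

### 3.3 An analyst attaining the bound

The analyst multiplies each label by an independent sign of small constant mean $\kappa$. The new labels $y'_{ij}$ have link $\kappa\eta$. From $T_i$, the analyst computes $\mu_{ij}(v)=(P_iW_iv)_j$, the candidate index evaluated on the reconstructed sample. With $\chi(u)=\cos(u-\ell\pi/2)$, it returns a maximizer $\hat w$ over the unit sphere of
$$L(v)=\frac1{cn}\sum_{i,j}y'_{ij}\,\chi\big(\mu_{ij}(v)/\sqrt\rho\big).$$

**Theorem 2.** *Let $\rho,\delta\le1/C_*$. For a suitable $\kappa$ depending only on $\eta$ and $\zeta$, this analyst succeeds when*
$$c\ge C_*\Big(1+\frac{d\,n^{\ell-1}}{k^\ell}\Big).$$

*Proof.* Assume that $c\ge M(1+d/(n\rho^\ell))$ with $M$ large. In particular, $ck\ge Md$. Write ${\rm avg}$ for the average over $i,j$. Define $\mu^0_{ij}(v)$ and $h^0_{ij}$ by using $\Pi_i$ in place of $P_i$.

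Stack the matrices $G_iH_i^r$ over $i$. Given the $H_i$, the rows are independent Gaussians with covariance at most $(16\delta)^{2r}I$. The operator norm of the stack is therefore at most $C(16\delta)^r\sqrt{ck}$ in $L^2$. With (1), this gives
$$\mathbb E\sup_v{\rm avg}\,\mu^0_{ij}(v)^2\le C\rho,\qquad
\mathbb E\sup_v{\rm avg}\,1_{\Omega_i}\big(\mu_{ij}(v)-\mu^0_{ij}(v)\big)^2\le C\delta^2\rho.\tag{8}$$
We modify $L$ in four steps, measuring each error by $\mathbb E\sup_v|\cdot|$.

**(a)** Replace $y'_{ij}$ by its conditional mean given $T_i$ and the earlier $y'$ of user $i$. Let ${\rm dist}(v,v')$ be the root mean square difference between the values $\chi(\mu_{ij}(\cdot)/\sqrt\rho)$ at $v$ and $v'$. Given all $T_i$, Azuma's inequality makes the error a sub-Gaussian process for the metric $C\,{\rm dist}/\sqrt{cn}$.

By (8), ${\rm dist}(v,v')\le Y|v-v'|+2\sqrt f$, where $\mathbb EY\le C$ and $f$ is the fraction of users for which $\Omega_i$ fails. Apply Dudley's chaining down to scale $4\sqrt f$, and Cauchy–Schwarz to the last link. The error is at most
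$$C\sqrt{d/(cn)}+Ce^{-n/C}\le C(M^{-1/2}+\sqrt\rho)\rho^{\ell/2}.$$

**(b)** Replace that conditional mean by $\kappa aQ(\mu_{ij}(w),(P_i)_{jj})$. By Lemma 3, Jensen's inequality and $|\chi|\le1$, the error is at most $C\kappa\omega\rho^{\ell/2}$.

**(c)** Replace $P_i$ by $\Pi_i$. The function $Q$ is a homogeneous polynomial of degree $\ell$ in $(\mu,\sqrt h)$. On $\Omega_i$, both arguments change by at most $C\delta\sqrt\rho$ in $L^p$. For $\mu$ this follows from (2) and (3). The change in $\sqrt h$ is at most $|(P-\Pi)e_j|$, which is bounded using rotation invariance and $\|P-\Pi\|_{\rm F}\le C\delta\sqrt k$.

For the change inside $\chi$, use Cauchy–Schwarz and (8). Including the users outside $\Omega_i$, the error is at most $C\kappa(\delta+\sqrt\rho)\rho^{\ell/2}$. We have reached $\kappa aL^0$, where
$$L^0(v)={\rm avg}\,Q_{ij}\,\chi(\mu^0_{ij}(v)/\sqrt\rho),\qquad Q_{ij}=Q(\mu^0_{ij}(w),h^0_{ij}).$$

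**(d)** Replace $L^0$ by its mean. Put $s=v^{\rm T}w$. Given $Z_i$, the variables $\mu^0_{ij}(w)$ and $\mu^0_{ij}(v)$ are Gaussian with variance $h^0_{ij}$ and correlation $s$. Since $\chi^{(\ell)}=\cos$, integration by parts gives
$$\mathbb EL^0(v)=b_0\rho^{\ell/2}s^\ell,\qquad b_0=\mathbb E\big[(h^0/\rho)^\ell e^{-h^0/(2\rho)}\big].$$
Here $b_0\ge1/C$, because $h^0/\rho$ has mean one and second moment at most three.

To bound the fluctuation, condition on all $Z_i$ and $G_iw$. The conditional mean is
$${\rm avg}\,Q_{ij}\,e^{-(1-s^2)h^0_{ij}/(2\rho)}\chi(s\mu^0_{ij}(w)/\sqrt\rho).$$
This averages $c$ independent functions of $s\in[-1,1]$, whose values and derivatives are $O(\rho^{\ell/2})$ in $L^2$. Its expected uniform deviation from $\mathbb EL^0$ is therefore at most $C\rho^{\ell/2}/\sqrt c$.

Put $\bar Q^2={\rm avg}\,Q_{ij}^2$. Under the conditioning, $L^0(v)$ is a $(\bar Q/\sqrt{ck})$-Lipschitz function of the Gaussian vector $(G_i(v-sw))_i$. Apply Gaussian concentration on an $M^{-1/2}$-net of size at most $(3\sqrt M)^d$, and use (8) between net points. The total error for $L^0$ is at most $CM^{-1/4}\rho^{\ell/2}$.

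Finally, choose $\kappa$ small, and then $\delta$, $\rho$ and $1/M$ small. The four steps give
$$\mathbb E\sup_v\big|L(v)-\kappa ab_0\rho^{\ell/2}(v^{\rm T}w)^\ell\big|\le\tfrac\zeta2\,\kappa ab_0\rho^{\ell/2}.$$
Since $L(\hat w)\ge L(w)$, we conclude that $\mathbb E(\hat w^{\rm T}w)^\ell\ge1-\zeta$. ∎

### 3.4 Remarks on accuracy analysis

- **The benchmark of [1] can be exceeded.** Consider any predictor that reads $x$ through a $k$-dimensional linear map chosen without labels. For uniform $w$, the map explains on average at most a fraction $k/d$ of the variance of $w^{\rm T}g$. The mean accuracy is thus at most $(1+\sqrt{k/d})/2$ for every $c$. This covers pooled PCA and every alignment of local PCAs followed by the prediction rule of [1].
- **The information lies in the differences between the ranges.** If all users projected onto the population eigenspace, the condition of [1] would hold exactly, and the messages would be independent of $w$.
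- **More local data can hurt.** For $\ell\ge2$, the required number of users grows with $n$. A user with $n\ge C_*d$ could learn alone, while the analyst needs order $dn^{\ell-1}/k^\ell$ such users.

## 4 Privacy analysis

We next let the users choose other reductions, including supervised ones. In this section $\Sigma=I_m$ and $w$ ranges over the unit sphere of $\mathbb R^m$, so we set $g=x$ and $d=m$.

We assume that $\ell\ge2$ and that the label sees a noisy index:
$$\eta(t)=\mathbb E\,\eta_1(\vartheta t+\sqrt{1-\vartheta^2}\,N),\qquad 0<\vartheta<1,\quad\|\eta_1\|_\infty<1,$$
with $N$ standard normal. The link $\eta_1$ also has Hermite rank $\ell$. Constants may depend on $\eta_1$ and $\vartheta$.

### 4.1 Privacy definitions

A reduction is *Gram-based* if $F=X^{\rm T}\Phi$, where $\Phi\in\mathbb R^{n\times k}$ is any measurable function of $K=XX^{\rm T}$ and $y$. PCA and ridge-regularized discriminant analysis are examples. It is *unsupervised* if $\Phi$ does not depend on $y$.

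For $0<\varepsilon<1$, it is *$\varepsilon$-DR private* if, almost surely, all $n$ samples satisfy
$$|x_j-FF^\dagger x_j|\ge\varepsilon|x_j|.\tag{9}$$
This is the relative-error criterion of [1] with center zero, imposed on every sample used to build $F$. Put
$$\ell_*=\ell-1\ \text{ for unsupervised reductions},\qquad \ell_*=\ell-2\ \text{ for general ones}.$$

### 4.2 Lower bound for private reductions

**Theorem 3.** *Fix $n$, $k$ and $\varepsilon$, and let $m$ be sufficiently large. If all users apply $\varepsilon$-DR private Gram-based reductions, every analyst fails when*
$$c\le\frac{m}{C_*\,k(1-\varepsilon^2)^{\ell_*}}.$$

*Proof.* Let $U$ now be an orthonormal basis of the range of $\Phi$, with rows $u_j^{\rm T}$. Put $P=UU^{\rm T}$ and $t=Xw$. Since $X^{\rm T}Pe_j$ lies in the range of $F$, (9) gives
$$\varepsilon^2\lambda_{\min}(K)\le|X^{\rm T}(I-P)e_j|^2\le\lambda_{\max}(K)(1-P_{jj}).$$
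As $m\to\infty$, we have $K/m\to I$. Thus $\bar h:=\max_jP_{jj}\le2(1-\varepsilon^2)$ with probability $1-o(1)$.

The triple $(K,y,U^{\rm T}X)$ determines the message. Both laws are invariant under orthogonal maps fixing $w$. These maps act transitively on the values of $U^{\rm T}X$ compatible with $(K,y,U^{\rm T}t)$. It therefore suffices to bound the divergence of this last triple.

We have $K=tt^{\rm T}+K'$, with $K'$ an independent Wishart matrix. The density of $(K'-mI)/\sqrt m$ converges pointwise, and hence in $L^1$, to a Gaussian density on symmetric matrices. Since $tt^{\rm T}/\sqrt m\to0$, the law of $(t,K)$ is within $o(1)$ in total variation of the product of its marginals.

The likelihood ratio $\prod_j(1+y_j\eta(t_j))$ lies in $[(1-\|\eta\|_\infty)^n,2^n]$, and $(u,v)\mapsto u\log(u/v)$ is Lipschitz when $u/v$ lies in that interval. Making $K$ independent of $(t,y)$ therefore changes the divergence by $o(1)$, uniformly in $\Phi$. After this change the divergence equals
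$$\mathbb E\,{\rm KL}\big({\rm law}(U^{\rm T}t\mid K,y)\,\|\,N(0,I)\big).\tag{10}$$

Write $t=\vartheta t'+\sqrt{1-\vartheta^2}N'$, where $N'$ is standard Gaussian and independent of $(t',y,K)$. Given $y$, the $t'_j$ are independent with densities $(1+y_j\eta_1)\varphi$. Expand $\eta_1=\sum_{r\ge\ell}a'_r{\rm He}_r$ and define
$$\psi=\sum_{r\ge\ell}ra'_r{\rm He}_{r-\ell},\qquad \psi_j=\frac{y_j\psi(t'_j)}{1+y_j\eta_1(t'_j)}.$$
Since $r^2(r-\ell)!\le2\,r!$, we have $\mathbb E[\psi_j^2\mid y]\le C$. Averaging over $y_j$ gives $\mathbb E\psi_j=0$. Gaussian integration by parts gives, for smooth test functions $f$,
$$\mathbb E[t'_jf(t'_j)-f'(t'_j)\mid y]=\mathbb E[\psi_jf^{(\ell-1)}(t'_j)\mid y].$$

Put $Y=U^{\rm T}t'$ and $\Theta=\sum_j\psi_ju_j^{\otimes\ell}$. Summing over $j$ shows that, given $(K,y)$,
$$\mathbb E[Y\cdot f(Y)-{\rm div}f(Y)]=\mathbb E\langle\Theta,\nabla^{\ell-1}f(Y)\rangle$$
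for smooth test vector fields $f$. By [9, Lemma 3.2], such an identity bounds the Fisher information of $\vartheta Y+\sqrt{1-\vartheta^2}\,U^{\rm T}N'$, relative to the standard Gaussian, by
$$(\ell-1)!\,\vartheta^{2\ell}(1-\vartheta^2)^{1-\ell}\,\mathbb E\|\Theta\|_{\rm F}^2 .$$
The Gaussian logarithmic Sobolev inequality now bounds (10) by $C\,\mathbb E\sum_{i,j}\psi_i\psi_jP_{ij}^\ell$.

In general, $|P_{ij}|\le\bar h$ and $\sum P_{ij}^2\le k$, so this is at most $Ck\,\mathbb E\bar h^{\ell-2}$. In the unsupervised case, $P$ is independent of the $\psi_j$, which are independent and centered. Only the diagonal remains, giving $Ck\,\mathbb E\bar h^{\ell-1}$. Lemma 1 completes the proof. ∎

### 4.3 Private reductions attaining the bound

**Theorem 4.** *Fix $k$, $\varepsilon$ and $n\ge6k/(1-\varepsilon^2)$, and let $m$ be sufficiently large. In each of the two classes there is an $\varepsilon$-DR private reduction for which an analyst succeeds when*
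$$c\ge\frac{C_*\,m}{k(1-\varepsilon^2)^{\ell_*}}.$$

*Proof.* Put $q=\lceil2/(1-\varepsilon^2)\rceil$. Each user forms $k$ disjoint groups of $q$ samples. In the unsupervised case the groups are fixed in advance. In the supervised case a fixed rule chooses groups with constant labels, which is possible because $n\ge(k+1)q$.

The columns of $F$ are the group sums $\bar x=q^{-1/2}\sum x_j$. Since $K/m\to I$, every squared relative error in (9) is at least $1-1/q-o(1)>\varepsilon^2$ with probability $1-o(1)$. A user for whom (9) fails sets $\Phi=0$. This changes the objective below by $o(1)$ in expected supremum, so we may ignore it.

Give each group the weight $\bar y=q^{-1/2}\sum y_j$ in the unsupervised case, and its common label in the supervised case. For a small constant $\kappa$, the analyst maximizes over unit $v$ the average, over all $ck$ groups, of
$$\bar y\,\big[\chi(\kappa v^{\rm T}\bar x)-e^{-\kappa^2/2}\chi(0)\big].$$

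Put $s=v^{\rm T}w$ and $\Xi=\sum_{r\ge\ell}a_r({\rm i}\kappa s/\sqrt q)^r$. Then
$$\mathbb E[e^{{\rm i}\kappa v^{\rm T}\bar x}\mid y]=e^{-\kappa^2/2}\prod_{j\in\text{group}}(1+y_j\Xi).$$
In the unsupervised case, $\bar y(\prod(1+y_j\Xi)-1)$ has mean $\sqrt q\,\Xi$. In the supervised case it equals $q\Xi+O(|q\Xi|^2)$, where $|q\Xi|\le C\kappa^2$. Since $\chi(u)={\rm Re}({\rm i}^{-\ell}e^{{\rm i}u})$, the objective has mean
$$e^{-\kappa^2/2}\kappa^\ell q^{-\ell_*/2}\,\big(as^\ell+O(\kappa)\big),$$
where in the supervised case we condition on the labels.

Under the same convention the groups are independent. Also $\mathbb E\bar y^2=1$ and $\mathbb E[|\bar x|^2\mid y]\le2m$, because each $x_j$ is centered given $y_j$. Symmetrization and contraction bound the expected uniform fluctuation by $C\sqrt{m/(ck)}$. Choose $\kappa$ small and then $C_*$ large, and conclude as in Theorem 2. ∎

### 4.4 Remarks on privacy analysis

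- In this model, no Gram-based message is worth more than order $k$ raw samples, although it contains $n$ labelled rows.
- Moderate $\varepsilon$ costs only a constant factor, which is consistent with the experiment in [1]. As $\varepsilon\to1$, the cost is of order $(1-\varepsilon^2)^{-\ell_*}$.
- For $\ell=2$, averaging within classes removes the dependence on $\varepsilon$. For $\ell\ge3$, no Gram-based reduction can remove it.

## 5 Conclusions

We determined, up to constants, how many users are needed to learn a direction that PCA discards. The equivalence theorem of [1] is not the limit of the protocol. However, going beyond it takes a factor $(n/k)^\ell$ more samples than centralizing raw data, whatever the analyst does. We also found the optimal dependence on $\varepsilon$-DR privacy for supervised and unsupervised Gram-based reductions.

The results assume Gaussian features and noisy labels, and the privacy theorems take $m$ large with $n$, $k$ and $\varepsilon$ fixed. The estimators use the anchor and the covariance, and are not claimed to run in polynomial time. Nonlinear reductions and PCA without a spectral gap remain open.
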